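# When Partial Decode-and-Forward Is Universally Optimal for Multiple-Access Relay Channels and Some Exact Worst-Case Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the capacity theorems for semi-deterministic and orthogonal relay channels extend to the discrete memoryless multiple-access relay channel (MARC) with $K$ independent private messages and conditionally independent outputs. We fix the channel $V$ through which the relay listens. The destination's channel, and any inputs that the relay does not hear, are arbitrary. (i) Partial decode-and-forward (PDF) achieves capacity on all these MARCs if and only if $V$ is equivalent to a deterministic function that either involves only one source, or reports a separate function of each source and ignores the relay's input. (ii) If $V$ is deterministic and injective in each source's input, the worst-case gap between sum capacity and PDF is the maximum equivocation of the inputs of $V$ given its output. (iii) For orthogonal components and any $V$ unaffected by the relay's input, the worst-case gap has an exact single-letter formula. For the two-source noisy binary adder, this gap is Wyner's common information.**

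## I. INTRODUCTION

The study of relaying goes back to van der Meulen [1] and to Cover and El Gamal [2]. With one source, PDF achieves capacity when the relay's observation is deterministic [3] and when the sender has orthogonal components [4]. Both theorems hold for every destination channel in the class. The MARC was introduced in [5], and decode-and-forward regions and outer bounds for it were developed in [6], [7]. In [8], the sum capacity was found for a class of degraded Gaussian MARCs. In [9], the capacity region was found for a deterministic relay observation with a separate link from relay to destination. Osmani-Bojd, Sahebalam and Hodtani [10] proposed a PDF region for the MARC. They asserted that it gives capacity for orthogonal components, and for semi-deterministic channels whose senders know each other's messages.

### A. Our Motivation and Work

It is known from particular channels that forwarding a function of the relay's observation can beat decoding [11], [12]. We ask for which observations the theorems of [3], [4] survive with independent senders, and how much PDF can lose otherwise. We know of no earlier necessary and sufficient condition of this kind, even for one source, and of no exact worst-case loss for a given observation.

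We give the condition, and we compute the loss for two families of observations. Each value of the loss is proved by a bound on all codes and a matching construction. In the constructions, the relay forwards an undecoded preview of the sources' next symbols.

Several ingredients have precedents. The sufficiency of our condition is a routine combination of [3] with Willems' conditional-independence argument [13]. Replacing a channel by a simulation of it is the method of network equivalence [14]; see [15] for multiple-access simulation. The variable $\Theta$ below is a pseudotranscript in the sense of [16]. Choosing a cost function to suit a given uncoded scheme is in the spirit of [17].

### B. Paper Organization

Section II defines the model and the PDF region. Section III states and proves the main theorem. Section IV evaluates it for special channels and compares it with [10]. Section V concludes.

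## II. PRELIMINARIES

### A. Notation

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. We write $X=(X_1,\dots,X_K)$. For $\mathcal J\subseteq[K]=\{1,\dots,K\}$, we write $X_{\mathcal J}=(X_k)_{k\in\mathcal J}$ and $R(\mathcal J)=\sum_{k\in\mathcal J}R_k$. A superscript denotes a sequence in time.

If $Y$ is a function of $Y'$ outside an event of probability $\delta$, then

$$H(Y|Y')\le h(\delta)+\delta\log|\mathcal Y|. \tag{1}$$

We also use the fact that $\max_\delta[h(\delta)-c\delta]=\log(1+2^{-c})\to0$ as $c\to\infty$.

### B. Multiple-Access Relay Channel

Source $k$ has an independent uniform message $W_k$ and input $X_k$. The relay input $X_{R,i}$ is a function of $Y_R^{i-1}$. The destination decodes all messages from $Y_D^n$ with vanishing average error probability. There is no feedback and no common message. The capacity region is $\mathcal C$, and the sum capacity is $C_\Sigma$.

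A *relay observation* is a channel $V(y_R|s,t)$ with $s\in\mathcal S=\mathcal S_1\times\dots\times\mathcal S_K$ and $t\in\mathcal T$. A MARC is *built on $V$* if $X_k=(S_k,D_k)$, $X_R=(T,E)$ and

$$p(y_R,y_D|x,x_R)=V(y_R|s,t)\,p(y_D|x,x_R).$$

The alphabets of $D_k$, $E$ and $Y_D$, and the last factor, are arbitrary. The MARC is *orthogonal* if the last factor does not depend on $s$. It is semi-deterministic if $V$ is a function.

### C. Partial Decode-and-Forward Rate Region

Consider the distributions

$$p(q)\prod_{k=1}^K p(a_k,u_k,x_k|q)\;p(x_R|a,q), \tag{2}$$

and put $G=(A,X_R,Q)$. Given $G$, the pairs $(U_k,X_k)$ are independent, with laws $p(u_k,x_k|a_k,q)$. The PDF region $\mathcal R$ is the closure of the set of vectors $R'+R''$, with $R',R''\ge0$, such that for some distribution (2)

$$R'(\mathcal J)\le I(U_{\mathcal J};Y_R|U_{\mathcal J^c},G), \tag{3a}$$

$$R''(\mathcal J)\le I(X_{\mathcal J};Y_D|X_{\mathcal J^c},U,G), \tag{3b}$$

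$$R'(\mathcal I)+R''(\mathcal J)\le I(X_{\mathcal J},X_R;Y_D|X_{\mathcal J^c},U_{\mathcal I^c},A_{\mathcal I^c},Q) \tag{3c}$$

for all $\mathcal J$ and all nonempty $\mathcal I\subseteq\mathcal J$.

The standard block-Markov scheme [2], [7] gives $\mathcal R\subseteq\mathcal C$. The codeword $a_k^n$ carries the previous primed message of source $k$. On it, $u_k^n$ superposes the current primed message, and $x_k^n$ then superposes the double-primed message. The relay's codeword is indexed by all previous primed messages. Decoding at the relay requires (3a). In backward decoding, let $\mathcal I$ index the wrong primed messages and $\mathcal J$ the sources with any wrong message. These error events require (3b) when $\mathcal I$ is empty and (3c) otherwise.

Let $R_\Sigma$ be the largest sum rate in $\mathcal R$. Then $R_\Sigma\le F:=\sup\min\{F_1,F_2\}$, where the supremum is over (2) and

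$$F_1=I(X,X_R;Y_D|Q),\qquad F_2=I(U;Y_R|G)+I(X;Y_D|U,G).$$

The *worst-case loss* is

$$\gamma(V)=\sup\,(C_\Sigma-R_\Sigma),$$

taken over all MARCs built on $V$. The same supremum over the orthogonal ones is $\gamma_\perp(V)$.

### D. Special Classes of Relay Observation

We call $V$ *equivalent* to a function $g(s,t)$ if, for each $t$, the laws $V(\cdot|s,t)$ and $V(\cdot|s',t)$ are equal when $g(s,t)=g(s',t)$ and have disjoint supports otherwise. The relay knows $t$, so it can compute $g$ from $Y_R$ and simulate $Y_R$ from $g$. Replacing $V$ by $g$ therefore changes none of $\mathcal C$, $\mathcal R$ and $F$.

*1) Single-source function:* $g$ depends only on $(s_k,t)$ for one $k$.

*2) Separated function:* $g=(g_1(s_1),\dots,g_K(s_K))$, with no dependence on $t$.

*3) Cancellative function:* $g$ is injective in each $s_k$ when the other arguments are fixed.

*4) No self-interference:* $|\mathcal T|=1$. Then $V$ is an ordinary multiple-access channel. Its capacity region $\mathcal C(V)$ is compact and convex. It consists of the $r\ge0$ with $r(\mathcal J)\le I(S_{\mathcal J};Y_R|S_{\mathcal J^c},Q)$ for all $\mathcal J$, for some $p(q)\prod_kp(s_k|q)$ [18]. Its sum capacity is $C_\Sigma(V)$.

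### E. Splittings

A *splitting* of a distribution $P$ on $\mathcal S\times\mathcal Y_R$ is a distribution

$$p(\theta)\prod_kp(s_k,z_k|\theta)\;p(y|z,\theta) \tag{4}$$

whose $(S,Y)$-marginal is $P$. Every $P$ has one, with $\Theta=(S,Y)$.

**Lemma 1.** Let $N=|\mathcal S||\mathcal Y_R|$. Any splitting can be replaced by one with $|\mathcal Z_k|\le N+1$ and $|\Theta|\le N+2K$, preserving $P$ and all the entropies $H(S_k|\Theta)$ and $H(S_k|Z_k,\Theta)$.

*Proof.* Fix $\theta$ and $k$, and vary only $p(z_k|\theta)$. The law of $(S,Y)$ given $\theta$ and the number $H(S_k|Z_k,\Theta=\theta)$ form $N$ linear functions of it. By Carathéodory's theorem, $N+1$ letters suffice to preserve them. The other entropies are unchanged. Do this for each $\theta$ and $k$, and relabel. Then apply the same theorem to $p(\theta)$, with $N-1+2K$ linear functions. ∎

## III. MAIN THEOREM

Below, $p$ ranges over product distributions on $\mathcal S$, and $pV$ is the joint law $p(s)V(y|s)$.

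**Theorem.** Let $K\ge1$, and let $V$ be a relay observation.

1. The following are equivalent:
   - (a) $\mathcal R=\mathcal C$ for every MARC built on $V$;
   - (b) $\gamma(V)=0$;
   - (c) $V$ is equivalent to a single-source function or to a separated function.

2. If $V$ is a function $g$, then
$$\gamma(V)\le\Omega(V):=\max_{t,p}H\big(S\,\big|\,g(S,t)\big), \tag{5}$$
with equality if $g$ is cancellative.

3. If $V$ has no self-interference, then $\gamma_\perp(V)=\Delta(V)$, where
$$\Delta(V):=\sup_p\;\min\Big[I(S;\Theta)+\sum_{k=1}^K\big(I(S_k;Z_k|\Theta)-r_k\big)^+\Big]. \tag{6}$$
The minimum is over splittings of $pV$ and over $r\in\mathcal C(V)$.

Moreover, for the channels in parts 2 and 3, every point of $\mathcal C$ is within $\ell_1$-distance $\Omega(V)$, respectively $\Delta(V)$, of $\mathcal R$.

The minimum in (6) is attained, by Lemma 1. We prove the upper bounds first and then give the constructions.

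### A. Proof of the Upper Bounds

Fix a code of length $n$ and rate vector $R$. By Fano's inequality, $H(W|Y_D^n)\le n\epsilon_n$, where $\epsilon_n\to0$ along a reliable sequence of codes. Represent $Y_{D,i}$ as a function of $(X_i,X_{R,i})$ and an i.i.d. destination noise.

**Lemma 2.** Suppose that $(W,\Theta,Z^n)$ is independent of the destination noise, that the pairs $(W_k,Z_k^n)$ are independent given $\Theta$, and that $X_{R,i}$ is a function of $(\Theta,Z^{i-1})$. With $\tau$ an independent uniform time index, put

$$Q=(\tau,\Theta),\quad A_k=Z_k^{\tau-1},\quad U_k=Z_{k,\tau},\quad X_k=X_{k,\tau},\quad X_R=X_{R,\tau}.$$

This distribution has the form (2). The rates

$$r_k'=\tfrac1nI(W_k;Z_k^n|\Theta),\qquad r_k''=\tfrac1nH(W_k|Z_k^n,\Theta)$$

satisfy (3b) and (3c) with $\epsilon_n$ added to the right sides.

*Proof.* The form (2) follows from the hypotheses. For $\mathcal I\subseteq\mathcal J$, conditional independence and Fano's inequality give

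$$\begin{aligned}
n[r'(\mathcal I)+r''(\mathcal J)]&=H(W_{\mathcal J}|W_{\mathcal J^c},Z^n_{\mathcal I^c},\Theta)\\
&\le I(W_{\mathcal J};Y_D^n|W_{\mathcal J^c},Z^n_{\mathcal I^c},\Theta)+n\epsilon_n\\
&\le\sum_i\big[H(Y_{D,i}|X_{\mathcal J^c,i},Z^i_{\mathcal I^c},\Theta)-H(Y_{D,i}|X_i,X_{R,i})\big]+n\epsilon_n.
\end{aligned}$$

This is (3c). When $\mathcal I$ is empty, $X_{R,i}$ is a function of the conditioning variables in the first entropy, and we obtain (3b). ∎

Suppose that $0\le\rho_k\le r'_k$ and that $\rho$ satisfies (3a). Lower every $\rho_k$ and $r''_k$ by $\epsilon_n$, stopping at zero. The result satisfies all of (3). Since $\sum_k(R_k-r'_k-r''_k)=I(W;\Theta)/n$, with nonnegative terms,

$$\operatorname{dist}_1(R,\mathcal R)\le\tfrac1nI(W;\Theta)+\sum_k(r_k'-\rho_k)+2K\epsilon_n. \tag{7}$$

*1) Part 1, (c) implies (a):* Replace $V$ by the function, and let $\Theta$ be constant. For a separated function, take $Z_{k,i}=g_k(S_{k,i})$. For a function of $(s_1,t)$, say, take $Z_{1,i}=Y_{R,i}$ and let the other $Z_k$ be constant. By induction on time, $Z_1^n$ is then a function of $W_1$.

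In both cases Lemma 2 applies, $Y_R$ and $U$ determine each other, and $r'_k=H(Z_k^n)/n=H(U_k|G)$. So $\rho=r'$ satisfies (3a), and (7) gives $\mathcal C\subseteq\mathcal R$. Clearly (a) implies (b).

*2) Part 2:* Let $\Theta$ be constant and $Z_k=S_k$, so that $r'_k=H(S_k|G)$. The successive-decoding point $\rho_k=I(S_k;Y_R|S_1,\dots,S_{k-1},G)$ satisfies (3a) and $\rho_k\le r_k'$. Also,

$$\sum_k(r'_k-\rho_k)=H(S|Y_R,G)\le\Omega(V),$$

because, given $G$, $T$ is fixed and $S$ has a product law. Now apply (7).

*3) Part 3:* At time $i$, the input $S_i$ has a product law $p_i$. Choose a splitting of $p_iV$ and a point $r_i\in\mathcal C(V)$ that attain the minimum in (6).

Realize the $i$th use of $V$ as follows. Given $S_i$, draw $(\Theta_i,Z_i)$ from the splitting, independently over time. Then generate $Y_{R,i}$ as a function of $(\Theta_i,Z_i)$ and an independent finite random variable $\Xi_i$. This does not change the behavior of the code.

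Put $\Theta=(\Theta^n,\Xi^n)$. The joint law of $(W,\Theta^n,Z^n)$ is

$$\prod_ip_i(\theta_i)\;\prod_k\Big[p(w_k)\prod_i\frac{p_i(s_{k,i}(w_k),z_{k,i}|\theta_i)}{p_i(s_{k,i}(w_k))}\Big].$$

It factors over $k$ for fixed $\theta^n$, so Lemma 2 applies. Since the draws are memoryless,

$$I(W;\Theta)\le\sum_iI(S_i;\Theta_i),\qquad nr'_k\le\sum_iI(S_{k,i};Z_{k,i}|\Theta_i).$$

Let $\bar r=\frac1n\sum_ir_i\in\mathcal C(V)$, and choose $(Q',S')$ achieving $\bar r$, independently of everything else. In the distribution of Lemma 2, replace $S_k$ by $S'_k$, $U_k$ by $(U_k,S'_k)$, and $Q$ by $(Q,Q')$. The destination does not hear $S$, so the right sides of (3b) and (3c) do not decrease. The point $\rho_k=\min\{r'_k,\bar r_k\}$ now satisfies (3a).

By convexity of $(\cdot)^+$, the right side of (7) is at most

$$\frac1n\sum_i\Big[I(S_i;\Theta_i)+\sum_k\big(I(S_{k,i};Z_{k,i}|\Theta_i)-r_{k,i}\big)^+\Big]+2K\epsilon_n\le\Delta(V)+2K\epsilon_n.$$

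### B. Tools for the Constructions

*1) Rewards:* Take a MARC $\mathcal N$, a function $b(x,x_R)\ge0$ with maximum $\|b\|$, and an integer $L>2\|b\|$. Give source 1 an additional input $M\in\{0,1\}^L$ that the relay does not hear. The destination additionally receives $M$ with probability $b(x,x_R)/L$, and an erasure otherwise. Call the new channel $\mathcal N[b,L]$.

**Lemma 3.**

(a) For a distribution (2) on $\mathcal N[b,L]$, each right side of (3b) and (3c) exceeds its value on $\mathcal N$, with $M$ dropped, by at most $\mathsf Eb+h(\|b\|/L)$.

(b) Suppose reliable codes for $\mathcal N$ have sum rate tending to $R_0$, and $\frac1n\sum_ib(X_i,X_{R,i})\to\beta$ in probability. Then $\mathcal N[b,L]$ has sum capacity at least $R_0+\beta$.

*Proof.* The new output has entropy at most $h(\|b\|/L)+\mathsf Eb$, which gives (a). For (b), send an additional message on $M^n$ with a uniform random codebook. The erasure pattern is independent of this message and codebook. With probability tending to one, it leaves at least $n(\beta-\epsilon)$ bits. So any additional rate below $\beta$ is decodable. ∎

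*2) Restrictions:* Let $\gamma^*(V)=\sup(C_\Sigma-F)$, taken over MARCs built on $V$. Then $\gamma^*(V)\le\gamma(V)$.

**Lemma 4.** If $V'$ is the restriction of $V$ to nonempty subsets of the $\mathcal S_k$ and of $\mathcal T$, then $\gamma^*(V')\le\gamma^*(V)$.

*Proof.* Call the retained letters legal. Let $\pi$ fix the legal letters and send every other letter to a legal one. Given $\mathcal N'$ built on $V'$, build $\mathcal N$ on $V$ by applying $\pi$ to the inputs of the destination channel. Let $b=\beta$ if all letters are legal, and $b=0$ otherwise. By Lemma 3(b), $\mathcal N[b,L]$ has sum capacity at least $C_\Sigma(\mathcal N')+\beta$.

A distribution (2) on $\mathcal N[b,L]$ is mapped by $\pi$ to one on $\mathcal N'$. Let $\delta$ be the probability of an illegal letter. Couple the two relay outputs so that they agree when all letters are legal. By (1), $I(U;Y_R|G)$ exceeds its value on $\mathcal N'$ by at most $h(\delta)+\delta\log|\mathcal Y_R|$. The destination terms of $F_1$ and $F_2$ are the same on $\mathcal N$ and $\mathcal N'$. Lemma 3(a) therefore gives

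$$F(\mathcal N[b,L])\le F(\mathcal N')+\beta+\max_\delta\big[h(\delta)-\delta(\beta-\log|\mathcal Y_R|)\big]+h(\beta/L).$$

Let $L\to\infty$, and then $\beta\to\infty$. ∎

*3) The preview channel:* For $V$ without self-interference, let $\mathcal N_0$ have $D_k\in\mathcal S_k$, $E\in\mathcal Y_R$ and $Y_D=D$. Fix a product law $p$. Source $k$ represents its message by a sequence $D_k^n$ in a type class whose type tends to $p_k$. Apart from the end slots, the nodes send

$$S_{k,i}=D_{k,i+1},\qquad E_i=Y_{R,i-1}. \tag{8}$$

This code has no errors, and its sum rate tends to $H(p)$. In probability, the empirical law of $S_i$ tends to $p$, and that of $(D_i,E_i)$ tends to $pV$.

### C. Proof of the Lower Bounds in Parts 2 and 3

*1) Part 2:* Choose $t$ and $p$ attaining (5). By Lemma 4, we may restrict to this $t$ and to the supports of the $p_k$. Let $p_Y$ be the law of $g(S)$, and let $\kappa=\max_s\log(1/p_Y(g(s)))$. On $\mathcal N_0$, use the reward

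$$b=\beta\,\mathbf 1\{e=g(d)\}+\log p_Y(g(s))+\kappa. \tag{9}$$

The code (8) and Lemma 3(b) give

$$C_\Sigma\ge H(p)+\beta-H(p_Y)+\kappa=\Omega(V)+\beta+\kappa.$$

For any distribution (2), put $\delta=\Pr\{E\ne g(D)\}$. Given $G$, the $D_k$ are independent. When $E=g(D)$, each $D_k$ is determined by $E$ and the other components, since $g$ is cancellative. By (1),

$$H(D|G)=\sum_kH(D_k|D_{[K]\setminus k},G)\le K\big[h(\delta)+\delta\log|\mathcal S|\big].$$

Also, $H(Y_R)+\mathsf E\log p_Y(Y_R)\le0$ by nonnegativity of relative entropy. Hence

$$\begin{aligned}
F_2&\le H(Y_R)+H(D|G)+\mathsf Eb+h(\|b\|/L)\\
&\le\beta+\kappa+\max_\delta\big[Kh(\delta)-\delta(\beta-K\log|\mathcal S|)\big]+h(\|b\|/L).
\end{aligned}\tag{10}$$

The last two terms vanish as $L\to\infty$ and then $\beta\to\infty$. Thus $\gamma(V)\ge\Omega(V)$.

*2) Part 3:* For any distribution $P$ on $\mathcal S\times\mathcal Y_R$, define

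$$\psi(P)=\max\sum_k\min\big\{H(S_k|\Theta),\;r_k+H(S_k|Z_k,\Theta)\big\},$$

where the maximum is over splittings of $P$ and over $r\in\mathcal C(V)$. Then $\Delta(V)=\sup_p[H(p)-\psi(pV)]$.

The function $\psi$ is finite. It is concave, because two splittings can be mixed by enlarging $\Theta$, and $\mathcal C(V)$ is convex. It is upper semicontinuous, by Lemma 1 and compactness. Such a function is the infimum of its affine majorants. So, for any $p$ and $\epsilon>0$, there are $\kappa$ and a function $b(s,y)$ with

$$\psi(P)+\mathsf E_Pb\le\kappa\quad\text{for all }P,\qquad\psi(pV)+\mathsf E_{pV}b\ge\kappa-\epsilon. \tag{11}$$

Adding a constant to both $b$ and $\kappa$, we may assume $b\ge0$.

Use the reward $b(d,e)$ on $\mathcal N_0$. The resulting MARC is orthogonal. The code (8) gives

$$C_\Sigma\ge H(p)+\mathsf E_{pV}b\ge\kappa+H(p)-\psi(pV)-\epsilon. \tag{12}$$

Now let $(R',R'')$ satisfy (3). Conditional independence given $G$ yields

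$$I(U_{\mathcal J};Y_R|U_{\mathcal J^c},G)\le I(S_{\mathcal J};Y_R|S_{\mathcal J^c},G),$$

so $R'\in\mathcal C(V)$. For any $\mathcal I$, take $\mathcal J=[K]$ in (3c), or in (3b) if $\mathcal I$ is empty, and add $R'(\mathcal I^c)$. By Lemma 3(a), the sum rate is at most

$$\sum_{k\in\mathcal I}H(D_k|Q)+\sum_{k\notin\mathcal I}\big[R'_k+H(D_k|A_k,Q)\big]+\mathsf Eb+h(\|b\|/L).$$

By (2), the choice $(\Theta,Z)=(Q,A)$ is a splitting of the law $P$ of $(D,E)$. Minimizing over $\mathcal I$ bounds the two sums by $\psi(P)$. Then (11) gives $R_\Sigma\le\kappa+h(\|b\|/L)$. Comparing with (12), and letting $L\to\infty$ and $\epsilon\to0$, proves $\gamma_\perp(V)\ge\Delta(V)$.

### D. Proof of Necessity in Part 1

Assume $\gamma(V)=0$. By Lemma 4, no MARC built on a restriction of $V$ has $C_\Sigma>F$. We rule out three obstructions in turn.

*1) Noise:* Fix $t$ and all source letters except one. We claim that any two values of the remaining letter give output laws that are equal or have disjoint supports.

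Suppose not, and restrict to these two values. The resulting binary-input channel has a capacity $C>0$, attained by an input law of full support. Let $E\in\mathcal Y_R$ and $Y_D=(Y',E)$, where $Y'$ is a conditionally independent copy of $Y_R$. Then

$$F_2=I(U;Y'|G)+I(X;Y'|U,G)=I(S;Y'|G)\le C.$$

On the other hand, forwarding $Y_R$ achieves $I(S;Y_R,Y')=C+I(S;Y'|Y_R)$. The last term is positive, because some output leaves both inputs possible and the two output laws differ. This contradiction proves the claim.

*2) Interference between sources:* Fix $t$. Call two letters of source $k$ indistinguishable if they give the same output law for every choice of the other sources' letters. Restrict to one letter from each class, obtaining $V'$ with $m$ input tuples. We claim that distinct tuples have disjoint output supports.

Suppose not. Then $C_\Sigma(V')<\log m$. Take the inputs of the preview channel. Let $Y_D=D$ if $V'(E|D)>0$, and let $Y_D$ be uniform on the $m$ tuples otherwise. The scheme (8), using all sequences $D^n$, achieves $\log m$. With $\delta=\Pr\{V'(E|D)=0\}$,

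$$F_1=H(Y_D|Q)-\delta\log m,\qquad F_2\le C_\Sigma(V')+H(D|A,Q).$$

If $F\ge\log m$, there is a sequence of distributions along which $\delta\to0$ and $H(Y_D|Q)\to\log m$, while $H(D|A,Q)$ stays bounded away from zero. By (1), $H(D|Q)\to\log m$. Each $(Q,A)$ is a splitting of the law of $(D,E)$. Lemma 1 and compactness give a limiting splitting with

$$V'(E|D)>0\ \text{a.s.},\qquad H(D|Q)=\log m,\qquad H(D|A,Q)>0.$$

Hence some $(q,a_k)$ leaves two distinct letters $d_k,d'_k$ possible. They are distinguishable. So, by step 1, some letters $\bar d$ of the other sources make the supports of $V'(\cdot|d_k,\bar d)$ and $V'(\cdot|d'_k,\bar d)$ disjoint.

Since $D$ is uniform given $q$, the letters $\bar d$ are possible given $q$, together with some values of the other $A_j$. Choose $e$ with $p(e|a,q)>0$ for the resulting $a$. By (4), both $(d_k,\bar d,e)$ and $(d_k',\bar d,e)$ have positive probability. Thus $e$ lies in both supports, which is impossible.

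Therefore $F<\log m\le C_\Sigma$, a contradiction. The claim follows, and $V$ is equivalent to a function

$$\big(g_1(s_1,t),\dots,g_K(s_K,t)\big). \tag{13}$$

*3) Switching by the relay:* Suppose that (c) fails. Since (13) is not equivalent to a separated function, some source, say source 1, has two letters that are distinguished for one $t$ and not for another. Since (13) is not equivalent to a single-source function, another source, say source 2, has two letters that are distinguished for some $t$.

Keep this last value of $t$, and a second value that treats the two letters of source 1 in the opposite way. Fix the letters of all other sources. After relabeling, $S_1,S_2,T$ are bits and

$$Y_R=\big(TS_1,\;c(T)S_2\big),$$

where $c:\{0,1\}\to\{0,1\}$ is not identically zero. Put $\lambda=(c(0)+c(1))/2\in\{\frac12,1\}$.

Give source 2 an additional bit $D$, and the relay an additional bit $E$. If $D=T$, set

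$$O_1=T,\qquad O_2=\begin{cases}S_1,&T=0,\\E,&T=1.\end{cases}$$

If $D\neq T$, let $O_1,O_2$ be independent uniform bits. The destination receives $O_2$, and receives $O_1$ through an independent erasure channel of capacity $\lambda$.

*Achievable sum rate.* Take a reliable code for the erasure channel, of rate below $\lambda$, whose codewords have exactly $n/2$ ones. In each block, source 2 and the relay both send the codeword of source 2's previous message, as $D^n=T^n$. Source 2 is then heard in $\lambda n$ slots that it knows, and it uses them to tell the relay its next message.

Source 1 sends a fresh bit in every slot. The relay sets $E$ to the latest bit it has heard from source 1. The destination decodes source 2, thereby learns the sequence $T$, and puts source 1's bits back in order. With one initial and one final block for overhead, this gives $C_\Sigma\ge1+\lambda$.

*Bound on $F$.* Put $\delta=\Pr\{D\ne T\}$ and $\eta=\mathsf E\,|\Pr\{D=1|Q\}-\frac12|$. We have

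$$F_1\le1+\lambda H(O_1|Q)-\delta(1+\lambda).$$

If $F\ge1+\lambda$, then along a maximizing sequence $\delta\to0$ and $H(O_1|Q)\to1$. Since $\Pr\{O_1\neq D\}\le\delta$, also $\eta\to0$.

Let $\alpha(a_1,q)=I(U_1;S_1|A_1=a_1,Q=q)$, and write $\alpha=\alpha(A_1,Q)$. Then

$$I(U;Y_R|G)\le\mathsf E[T\alpha+c(T)].$$

Given $G$, the destination's output depends on $X$ only through $\mathbf 1\{D=T\}$ and $(1-T)S_1$. Moreover, $H(S_1|U_1,a_1,q)\le1-\alpha(a_1,q)$. Hence

$$I(X;Y_D|U,G)\le h(\delta)+\mathsf E[(1-T)(1-\alpha)].$$

Put $\chi(u,\alpha)=u\alpha+(1-u)(1-\alpha)+c(u)\in[0,2]$. Its average over $u\in\{0,1\}$ is $\frac12+\lambda$ for every $\alpha$. Since $D$ and $\alpha$ are independent given $Q$,

$$F_2\le\mathsf E\chi(D,\alpha)+2\delta+h(\delta)\le\tfrac12+\lambda+2\eta+2\delta+h(\delta)\longrightarrow\tfrac12+\lambda.$$

This contradicts $F\ge1+\lambda$. So $F<C_\Sigma$, which was excluded. Hence (b) implies (c), and the proof of the theorem is complete. ∎

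## IV. THE RESULTS OF THE THEOREM

### A. The Single-Source Relay Channel

For $K=1$, part 1 is a converse to the theorem of El Gamal and Aref [3]. With conditionally independent outputs, PDF is optimal for every destination only if the relay's observation is equivalent to a deterministic one.

### B. Capacity Regions of Some Special Classes

*1) Semi-deterministic channels:* The capacity region is (3) whenever the relay observes $g(X_1,X_R)$ or $(g_1(X_1),\dots,g_K(X_K))$. These are the only observations for which the shared-message assumption of [10] can be dropped for every destination. For example, let a half-duplex relay hear two sources on separate noiseless links whenever it listens, so that $Y_R=(TS_1,TS_2)$. Then $\gamma(V)>0$.

*2) Orthogonal channels with separate noisy links:* Let $V=\prod_kV_k(y_k|s_k)$. In (6), take $\Theta$ constant, $Z_k=Y_k$ and $r_k=I(S_k;Y_k)$. Then $\Delta(V)=0$, so (3) is the capacity region of every orthogonal MARC built on $V$. For $K=1$, this recovers [4] in the absence of self-interference.

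### C. Worst-Case Losses for Adders

*1) Noiseless adders:* Let $Y_R=S_1+\dots+S_K$ in a finite abelian group $\mathbb G$. Uniform inputs attain (5). The reward (9) then does not depend on $s$, so the construction is orthogonal. Hence

$$\gamma(V)=\gamma_\perp(V)=(K-1)\log|\mathbb G|.$$

For the integer sum of two bits, put $u=\Pr\{S=(1,0)\}$ and $v=\Pr\{S=(0,1)\}$. Using $h(x)\le2\sqrt{x(1-x)}$ and independence of the bits,

$$H(S|Y_R)=(u+v)\,h\Big(\frac u{u+v}\Big)\le2\sqrt{uv}\le\tfrac12,$$

with equality for uniform bits. So $\gamma(V)$ is exactly half a bit.

*2) The noisy binary adder:* Let $Y_R=S_1\oplus S_2\oplus N$, where $N$ is Bernoulli$(a)$ and $a\le\frac12$. Put $\varepsilon=1-2a$ and $a_*=(1-\sqrt\varepsilon)/2$. We show that

$$\gamma_\perp(V)=1+h(a)-2h(a_*). \tag{14}$$

This is Wyner's common information of the doubly symmetric binary source with crossover probability $a$ [19].

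The function

$$\phi(u)=1-h\Big(\frac{1-\sqrt u}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{u^j}{2j(2j-1)}$$

is increasing and convex on $[0,1]$. The sum capacity of $V$ is $\phi(\varepsilon^2)$, and the right side of (14) is $2\phi(\varepsilon)-\phi(\varepsilon^2)$.

For the upper bound, take $\Theta$ constant, and let $Z_k$ be $S_k$ passed through a binary symmetric channel with crossover probability $a_*$. Put $Y=Z_1\oplus Z_2$ and $r_k=\phi(\varepsilon^2)/2$. For every $p$ we have $I(S_k;Z_k)\le\phi(\varepsilon)$, which gives the bound.

For the lower bound, take uniform inputs and write all bits as $\pm1$. In any splitting, let $m_k=\mathsf E[S_k|\Theta,Z]$. Then

$$\varepsilon=\mathsf E[YS_1S_2]=\mathsf E[Ym_1m_2]\le\tfrac12\mathsf E[m_1^2+m_2^2].$$

By Jensen's inequality, $I(S;\Theta,Z)=\mathsf E[\phi(m_1^2)+\phi(m_2^2)]\ge2\phi(\varepsilon)$. The bracket in (6) is at least $I(S;\Theta,Z)-\phi(\varepsilon^2)$, and (14) follows.

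As the link capacity $C=1-h(a)$ tends to zero, (14) gives

$$\gamma_\perp(V)\sim\sqrt{2C/\ln2}.$$

Under PDF, this link carries at most $C$ bits per use, yet the worst-case loss is of order $\sqrt C$. Gains of infinite slope are also known for encoders helped by a cooperation facilitator [20]. Here the encoders receive nothing.

### D. The Rate Regions of Osmani-Bojd, Sahebalam and Hodtani

The distribution in [10, (9)] lets each source depend on $X_R$, although $X_R$ carries both sources' messages. This is why we use (2). As printed, the region [10, (8)] is not achievable. Take binary inputs with $Y_R=X_1$ and $Y_D=X_2$. Let $U_1=X_1$ and $X_2=X_R$ be independent uniform bits, and let the other auxiliaries be constant. The printed region then contains $(R_0,R_1,R_2)=(0,1,0)$, but $Y_D^n$ is independent of $W_1$.

The printed regions are not outer bounds either. The estimate (10) uses only that $G$ determines $E$ and that the $D_k$ are independent given $G$. It therefore applies to the second term of [10, (8d)], with $G=(U_0,X_R)$, and to that of [10, (29c)], with $G=X_R$. For two sources and a group adder, our construction is both orthogonal and semi-deterministic. Its sum capacity exceeds these bounds by an amount that approaches $\log|\mathbb G|$ or more. In particular, the capacity region asserted in [10] for orthogonal components does not hold in general.

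## V. CONCLUSION

We characterized the relay observations for which PDF achieves the capacity region of every MARC built on them. We also found the exact worst-case sum-rate loss for cancellative deterministic observations, and for orthogonal channels without self-interference. The results concern private messages, conditionally independent outputs and the worst destination. They do not give the capacity of an individual channel when the loss is positive. The exact loss for other deterministic observations, and for general orthogonal channels with self-interference, is not determined here.
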